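# The Optimal Order of Convergence for Rescaled Hyperbolic Functions Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The attention unit of large language models (LLMs) has inspired several regression problems. For one of them, rescaled softmax regression, Gao, Song and Yin reach accuracy $\epsilon$ from a warm start of radius $r$ in $\log(r/\epsilon)$ iterations, each of which reads the whole input.

In this paper, we determine how far this count can be reduced. Let $d$ be the dimension, fix an integer $k\ge2$, and allow any amount of memory between $d^k$ and $d^{k+1}$ bits, up to polylogarithmic factors. We prove that the optimal number of passes over the input is
$$\log_k\frac{\ln(1/\epsilon)}{\ln(1/r)}\pm2 .$$
Thus the best order of convergence is a staircase function of the memory. In particular, the quadratic convergence of Newton's method cannot be beaten with $d^{2.99}$ bits. The lower bound is unconditional. It holds for all randomized algorithms, with unlimited computation, even when the rows arrive in random order.

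## 1 Introduction

LLMs are built on attention [VSP+17], which exponentiates a vector of scores and divides by the sum of the results. To understand the training of this unit, [LSZ23] studied regression with the exponential alone, and [DLS23] added the normalization. Gao, Song and Yin [GSY23] moved the normalization onto the target and allowed all three hyperbolic functions.

**Definition 1.1** (Rescaled hyperbolic functions regression, [GSY23]). Let $A\in\mathbb R^{n\times d}$ have rows $a_1,\dots,a_n$, let $b,w\in\mathbb R^n$, and let $u(x)$ be $\exp(Ax)$, $\cosh(Ax)$ or $\sinh(Ax)$. The task is to minimize
$$L(x):=0.5\,\|u(x)-\langle u(x),\mathbf 1_n\rangle b\|_2^2+0.5\,\|\mathrm{diag}(w)Ax\|_2^2 .$$

Given $x_0$ within a small distance $r$ of the minimizer $x^*$, the approximate Newton method of [GSY23] runs for $\log(r/\epsilon)$ iterations. Each iteration scans the rows and condenses them into $\widetilde O(d^2)$ numbers. To compare this method with all others, we count scans and bits, and we leave everything else free.

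**Definition 1.2** (Multi-pass algorithm). A $t$-pass algorithm with $S$ bits of memory reads the rows $(a_i,b_i,w_i)$ one at a time, $t$ times over. Between rows it keeps a state in $\{0,1\}^S$. The next state is any measurable function of the current state, the current row and the time step. The output is a function of the final state. All these functions may also depend on the problem parameters, on $x_0$ and on a random seed.

With $d^{2.99}$ bits, such an algorithm can collect nearly $d$ Hessians in one pass. It can also sketch higher derivatives, sample rows, or move its iterate in the middle of a pass. This leads to our question.

> *With a given amount of memory, how many passes does warm-started rescaled regression need?*

**Our contributions.**

- We prove that convergence of order higher than $k$ requires $d^{k+1}$ bits, up to polylogarithmic factors. The classical method of order $k$ matches this bound, which determines the number of passes to within $2$.
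- We introduce a communication game, tensor chasing, and prove a round lower bound for it that tolerates errors at every step.
- We embed the game in the rescaled loss under the strongest hypotheses of [GSY23]. In the hard instances $b$ is a probability vector, each row of $A$ has at most $k+1$ nonzero entries, and the Hessian has condition number $1+O(1/n)$ on the unit ball.

### 1.1 Our Results

**Theorem 1.3** (Main result, informal version of Theorem D.1 and Corollary D.2). Fix an integer $k\ge2$. Let $u(x)=\exp(Ax)$ and $n\ge d^{k+1}\ln^3d$, and assume the norm, weight and warm-start conditions of [GSY23]. There is a constant $C'$ such that, whenever
$$C'd^k\ln(1/\epsilon)\le S\le d^{k+1}/\ln^{C'}(1/\epsilon),$$
the least number $t^*$ of passes in which an $S$-bit algorithm can find $x^*$ to accuracy $\epsilon$ satisfies
$$\Big|\,t^*-\log_k\frac{\ln(1/\epsilon)}{\ln(1/r)}\Big|<2 .$$
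This holds for both worst-case and random row order.

For example, let $\ln(1/\epsilon)=d^{o(1)}$ and $S=d^s$ with $s>2$ not an integer. Then the optimal order of convergence is exactly $\lfloor s\rfloor$. With $\widetilde O(d^2)$ memory, the count $\log(r/\epsilon)$ can be reduced to a double logarithm in base $2$, and no further.

The upper bound holds for all three functions. The lower bound is stated for $\exp$ because, under the same weight condition, the minimizer for $\cosh$ and $\sinh$ is always $\mathbf 0_d$ (Lemma 5.2).

**Roadmap.** Section 2 reviews earlier work, Section 3 fixes the setting, and Section 4 outlines the proof. Section 5 bounds the derivatives of the loss, Section 6 gives the matching algorithm, and Section 7 concludes. The lower bound is proved in the appendix.

## 2 Related Work

**Attention-inspired regression.** The algorithms of [LSZ23, DLS23, GSY23] use a sampled Hessian and converge linearly. These papers give no lower bound on the number of iterations.

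**Order of convergence and oracle complexity.** The study of the maximal order of an iteration goes back to Traub [T64]. Oracle lower bounds with a $\log\log(1/\epsilon)$ term appear in [NY83, ASS19]. The closest result to ours is due to Kornowski and Shamir [KS20]. They show that deterministic algorithms need $\Omega(\log_k\log(1/\epsilon))$ calls to an oracle for the first $k$ derivatives.

We borrow from [ASS19, KS20] the idea of a chain whose minimizer decays doubly exponentially. In those works the order $k$ is imposed by the oracle. Here the algorithm sees the data itself, and $k$ emerges from the memory bound. Our upper bound is the standard Taylor-model iteration (see, e.g., [DN22]), to which we add a count of bits.

**Memory and communication.** Memory–query trade-offs are proved in [MSSV22, BZJ23, MNS26], and memory–sample trade-offs for linear regression in [SSV19, O26]. They concern memory up to about $d^2$, which is where our range begins. Round lower bounds for distributed methods under a structural assumption are given in [AS15]. Total communication for regression is studied in [GLP+24], and passes for linear programming in [AKZ19].

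**Pointer chasing.** Our game is a real-valued relative of pointer chasing [NW93]. As in [GM08], the players speak in the unfavorable order. Dealing rows to players at random, in order to handle shuffled streams, is an idea of [CCM08].

## 3 Preliminaries

**Notation.** We fix an integer $k\ge2$ and reals $R\ge4$ and $l>0$. All constants, including those in $O(\cdot)$, depend only on $k,R,l$. We assume that $n$ and $d$ exceed such a constant. The symbols $\|\cdot\|$ and $\|\cdot\|_F$ denote the operator and Frobenius norms, and $\circ$ is the entrywise product. We write $W:=\mathrm{diag}(w)$.

### 3.1 General Functions: Definitions

**Definition 3.1.** Let $v(x)$ be $\exp(Ax)$, $\sinh(Ax)$ or $\cosh(Ax)$ when $u(x)$ is $\exp(Ax)$, $\cosh(Ax)$ or $\sinh(Ax)$, respectively. We set
$$\alpha(x):=\langle u(x),\mathbf 1_n\rangle,\quad \beta(x):=\langle u(x),b\rangle,\quad \gamma(x):=\|u(x)\|_2^2,\quad c(x):=u(x)-\alpha(x)b .$$
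Then $L=L_u+L_{\rm reg}$, where $L_{\rm reg}(x):=0.5\|WAx\|_2^2$ and
$$L_u:=0.5\|c\|_2^2=0.5\gamma-\alpha\beta+0.5\|b\|_2^2\alpha^2. \tag{1}$$

### 3.2 Admissible Instances

As in [GSY23], we let $M:=n^4\exp(20R^2)$, and the warm-start radius satisfies $0<r\le0.1\,l/M$. In particular $r=O(n^{-4})$ and $r\le n^{-3}$.

**Definition 3.2.** An instance $(A,b,w,x_0)$ is *admissible* if

- $\|A\|\le R$ and $\|b\|_2\le R$;
- $L$ has a global minimizer $x^*$ with $\|x^*\|_2\le R$, $\nabla^2L(x^*)\succeq lI_d$ and $\|x_0-x^*\|_2\le r$.

It is *strongly admissible* if, in addition, $w_i^2\ge200R_0^4+l/\sigma_{\min}(A)^2$ for all $i$, where
$$R_0:=\max_{\|x\|_2\le R}\max\{\|u(x)\|_2,\|v(x)\|_2,\|b\|_2,\|c(x)\|_2,1\}.$$

A strongly admissible instance meets the hypotheses of Theorem F.1 of [GSY23]. It also meets the stronger weight condition of their Lemma C.4 on the whole ball of radius $R$. Our algorithm needs only admissibility, while our hard instances are strongly admissible.

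## 4 Technique Overview

**Tensor chasing.** Player $0$ holds a Gaussian vector $y_0$ of dimension about $m$. Player $j\in\{1,\dots,t\}$ holds a random polynomial map of degree $k$, with about $m^{k+1}$ Gaussian coefficients. The players want to apply the maps to $y_0$ in order, but they speak in reverse order. With $t+1$ rounds this is easy. We show that with $t$ rounds it takes nearly $m^{k+1}$ bits.

**Resampling the tensors.** A short transcript changes the law of each tensor only slightly in transportation distance. So each tensor is close to a fresh one that is independent of the conversation so far. Chaining the fresh tensors gives an endpoint that is close to the true one and independent of the whole transcript.

**Embedding in the rescaled loss.** We split $x$ into levels $0,\dots,t$ and arrange that level $j$ of $x^*$ is the $j$-th vector of the chain, at scale about $r^{k^j}$. The difficulty is that the normalizer $\alpha(x)$ couples all levels, and an additive leak from level $0$ could drown level $t$. We therefore include every row with all of its sign patterns. Then $\alpha$ and $\gamma$ are even in each coordinate, and they cause only relative errors. Meanwhile, signed sums of exponentials factor into products of $\sinh$, which supply the monomials.

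**Random order.** We split each coefficient into noisy shares that are carried by many copies of a row. The noise hides which copy carries the information. We may therefore place the information in a copy that arrives at the least convenient time.

## 5 Properties of the Loss

### 5.1 Derivatives Are Bounded

**Lemma 5.1.** Let $\|A\|\le R$, $\|b\|_2\le R$ and $\|x\|_2\le R+1$. Then we have

- **Part 1.** For $f\in\{\alpha,\beta,\gamma\}$, the norm $\|\nabla^jf(x)\|$ is $O(n)$ for $j=0$, $O(\sqrt n)$ for $j=1$, and $O(1)$ for $2\le j\le k+1$.
- **Part 2.** There is a constant $K$ with $\|\nabla^jL_u(x)\|\le Kn$ for $2\le j\le k+1$.

**Proof of Part 1.** All entries of $Ax$ and $b$ are $O(1)$. So the $j$-th derivative of $f$ along a unit vector $z$ is $O(\sum_i|(Az)_i|^j)$. Since $\|Az\|_2\le R$, this sum obeys the stated bounds. By polarization, directional derivatives control $\|\nabla^jf\|$ up to a constant.

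**Proof of Part 2.** Apply the Leibniz rule to Eq. (1). In each product, either both factors are differentiated, or one factor is differentiated at least twice. By Part 1 the term is $O(n)$ in both cases. ∎

### 5.2 The Cases cosh and sinh

**Lemma 5.2.** If an instance with $u(x)\in\{\cosh(Ax),\sinh(Ax)\}$ is strongly admissible, then $x^*=\mathbf 0_d$.

**Proof.** Let $J$ be the Jacobian of $c$. For $\|x\|_2\le R$,
$$\nabla^2L=J^\top J+A^\top\big(\mathrm{diag}(c\circ u-\langle b,c\rangle u)+W^2\big)A\succeq A^\top(W^2-2R_0^3I_n)A\succeq lI_d,$$
where the first step is the chain rule, the second uses the definition of $R_0$, and the third uses the weight condition. Hence $L$ has only one minimizer in this ball. Since $L$ is even, $x^*=-x^*$. ∎

## 6 Regression Algorithm

The loss is not a sum over rows, but by Eq. (1) it is a polynomial in a few such sums. One pass therefore yields its Taylor expansion. For $k=2$, the following algorithm is a safeguarded Newton method.

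**Algorithm 1** (Iteration of order $k$). For $j=0,\dots,t-1$:

1. Set $r_j:=n^{-1.5}(n^{1.5}r)^{k^j}$.
2. In one pass, accumulate $\|b\|_2^2$ and all partial derivatives of order $0,\dots,k$ of $\alpha,\beta,\gamma,L_{\rm reg}$ at $x_j$.
3. Form a polynomial map $g_j$ that is within $r_j^k$, on the unit ball around $x_j$, of the Taylor polynomial of $\nabla L$ of degree $k-1$ at $x_j$.
4. Let $x'$ minimize $\|g_j(x)\|_2$ over $\|x-x_j\|_2\le r_j$. Round $x'$ to $x_{j+1}$ with error at most $r_j^k$.

Return $x_t$.

**Lemma 6.1.** On an admissible instance, in any row order, Algorithm 1 satisfies $\|x_t-x^*\|_2\le(n^{1.5}r)^{k^t}$. Its memory is
$$O\big(d^k(k^t\ln(1/r)+\ln(1+\|w\|_\infty))\big)\text{ bits.}$$

**Proof of convergence.** Derivatives of $L$ of order at least $3$ are those of $L_u$. By Lemma 5.1, $\nabla^2L\succeq(l-2Knr)I_d\succeq0.5\,lI_d$ within distance $2r$ of $x^*$.

We show $\|x_j-x^*\|_2\le r_j$ by induction, noting that $r_j\le r_0=r$. On the ball of Step 4, Taylor's theorem gives $\|\nabla L-g_j\|_2\le(Kn+1)r_j^k$. This ball contains $x^*$, so
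$$\|g_j(x')\|_2\le\|g_j(x^*)\|_2\le(Kn+1)r_j^k .$$
Thus $\|\nabla L(x')\|_2\le2(Kn+1)r_j^k$, and strong convexity gives
$$\|x_{j+1}-x^*\|_2\le\big(4(Kn+1)/l+1\big)r_j^k\le n^{1.5}r_j^k\le r_{j+1}.$$

**Proof of the memory bound.** There are $O(d^k)$ accumulators, each a sum of $n$ terms of size $O(1+\|w\|_\infty^2)$. The accumulators of $L_{\rm reg}$ enter $g_j$ linearly. The others are $O(n)$ and enter through polynomials of degree at most $3$. Also $d\le n$, since a positive definite Hessian forces $A$ to have full column rank. So it suffices to round each term to accuracy $r_j^k/n^{O(1)}$. Finally, $r_j^k\ge r^{k^t}$ and $n\le1/r$. ∎

## 7 Conclusion

For warm-started rescaled softmax regression, the optimal order of convergence per pass rises by one each time the memory grows by a factor of $d$. Memory between two thresholds does not improve the order.

Our result has three limitations. It counts passes, and Algorithm 1 does not keep the input-sparsity time of [GSY23]. The lower bound requires $\ln(1/\epsilon)$ to be at most a small power of $d$. It also does not cover algorithms that choose adaptively which row to read next.

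# Appendix

**Roadmap.** Section A collects Gaussian facts. Section B proves the lower bound for tensor chasing. Section C builds the hard instance. Section D proves the main result.

## A Preliminaries

We view $y\in\mathbb R^{km}$ as $k$ blocks $y^1,\dots,y^k\in\mathbb R^m$, and we define
$$\phi(y):=y^1\otimes\dots\otimes y^k\in\mathbb R^{m^k}.$$
Let $\nu$ and $\mu$ be the laws of $y\in\mathbb R^{km}$ and $T\in\mathbb R^{km\times m^k}$ with independent $N(0,1/m)$ entries. Let $\|T\|_\otimes$ be the supremum of $\|T\phi(y)\|_2$ over all $y$ with unit blocks.

The first fact is Talagrand's inequality $W_2^2(\mu',\mu)\le\frac2m\mathrm{KL}(\mu'\|\mu)$ for $\mu'=\mu(\cdot\mid E)$, with the optimal coupling written as a function of a uniform variable.

**Fact A.1** ([T96]). Let $\mu(E)>0$. Let $T\sim\mu(\cdot\mid E)$, and let $U$ be independent and uniform on $[0,1]$. There is a measurable map $F_E$ such that $F_E(T,U)\sim\mu$ and
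$$\mathbb E\|T-F_E(T,U)\|_F^2\le\frac2m\ln\frac1{\mu(E)} .$$

**Fact A.2.** There is a constant $G\ge1$ such that

- **Part 1.** $\Pr_{T\sim\mu}[\|T\|_\otimes>G]\le e^{-m}$.
- **Part 2.** $\Pr_{y\sim\nu}[1\le\|y\|_2\le2\sqrt k]\ge1-O(1/m)$.
- **Part 3.** For $y\sim\nu$, $\mathbb E[\phi(y)\phi(y)^\top]=m^{-k}I$ and $\mathbb E(\|\phi(y)\|_2-1)^2=O(1/m)$.
- **Part 4.** The Jacobian of $y\mapsto T\phi(y)$ has norm at most $k\|T\|_\otimes\|y\|_2^{k-1}$.

**Proof.** For Part 1, $\|T\|_\otimes$ is the supremum of the multilinear form $\langle z,T\phi(y)\rangle$ over $k+1$ unit spheres of total dimension at most $2km$. It is at most twice the maximum over a product of $\frac1{2k+2}$-nets, which has at most $(4k+5)^{2km}$ points. Each value of the form is $N(0,1/m)$, so a union bound applies.

Part 2 is Chebyshev's inequality, since $\|y\|_2^2$ has mean $k\ge2$ and variance $2k/m$.

For Part 3, independence of the blocks gives the first identity. It also gives
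$$\mathbb E(\|\phi(y)\|_2-1)^2\le\mathbb E(\|\phi(y)\|_2^2-1)^2=(1+2/m)^k-1.$$

Part 4 is the product rule. ∎

## B Lower Bound for Tensor Chasing

Section B.1 defines the game, Section B.2 builds a chain that is independent of the transcript, and Section B.3 derives the lower bound.

### B.1 Definitions

**Definition B.1** (The game). Players $0,\dots,t$ hold independent inputs $X_0=y_0\sim\nu$ and $X_j=T_j\sim\mu$ for $1\le j\le t$. There are $t$ rounds. In each round, players $t,t-1,\dots,0$ in turn write $S$ bits on a shared board. We let $\Pi_j$ be the transcript after $j$ rounds. The output $\widehat y$ is a function of $\Pi_t$.

**Definition B.2** (Trajectory). Vectors $z_0,\dots,z_t\in\mathbb R^{km}$ form an *$\eta$-trajectory* if
$$\|z_0-y_0\|_2\le\eta\|z_0\|_2\quad\text{and}\quad\|z_j-T_j\phi(z_{j-1})\|_2\le\eta\|z_j\|_2\quad(1\le j\le t).$$
The players *win* if $\|\widehat y-z_t\|_2\le1/4$ for some $\eta$-trajectory.

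### B.2 A Chain Independent of the Transcript

**Lemma B.3.** Fix a deterministic protocol. On an extension of the probability space there are vectors $\widetilde y_0=y_0,\widetilde y_1,\dots,\widetilde y_t$ such that

- **Part 1.** Each $\widetilde y_j$ has law $\nu$, and $\widetilde y_t$ is independent of $\Pi_t$.
- **Part 2.** For $1\le j\le t$,
$$\mathbb E\|\widetilde y_j-T_j\phi(\widetilde y_{j-1})\|_2^2\le\frac{4t(t+1)S}{m^{k+1}}+O(1/m).$$

**Proof of Part 1.** Let $U_1,\dots,U_t$ be fresh independent uniform variables. We maintain two invariants.

- (a) $\widetilde y_j$ has law $\nu$ and is independent of $(\Pi_j,X_{>j})$.
- (b) $\widetilde y_j$ is a function of $(\Pi_j,X_{\le j},U_{\le j})$.

Both hold for $j=0$. Suppose that they hold for $j-1$.

Let $\Pi'$ be the transcript up to and including the message of player $j$ in round $j$. Only players $t,\dots,j$ have spoken in that round, so $\Pi'$ is a function of $(\Pi_{j-1},X_{\ge j})$.

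Each message depends only on the board and the speaker's input. Hence, for each value $\pi$ of positive probability, the event $\{\Pi'=\pi\}$ is a product set $E_0^\pi\times\dots\times E_t^\pi$. Given this event, $T_j$ has law $\mu(\cdot\mid E_j^\pi)$ and is independent of the other inputs. On this event we use Fact A.1 to define
$$\widetilde T:=F_{E_j^\pi}(T_j,U_j),\qquad \widetilde y_j:=\widetilde T\phi(\widetilde y_{j-1})/\|\phi(\widetilde y_{j-1})\|_2 .$$
Invariant (b) holds because $\Pi'$ is a prefix of $\Pi_j$.

Let $Z:=(\Pi',X_{\ne j},U_{<j})$. Given $Z$, the matrix $\widetilde T$ has law $\mu$. By (b) for $j-1$, the vector $\widetilde y_{j-1}$ is determined by $Z$. A matrix with law $\mu$ maps any fixed unit vector to a vector with law $\nu$. Therefore $\widetilde y_j$ has law $\nu$ and is independent of $Z$.

The remaining speakers of round $j$ are players $j-1,\dots,0$. So $Z$ determines $(\Pi_j,X_{>j})$, and (a) follows.

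**Proof of Part 2.** We have
$$\mathbb E\|T_j-\widetilde T\|_F^2\le\frac2m\sum_\pi\Pr[\Pi'=\pi]\ln\frac1{\Pr[\Pi'=\pi]}\le\frac{2t(t+1)S}m, \tag{2}$$
where the first step uses Fact A.1 and $\mu(E_j^\pi)\ge\Pr[\Pi'=\pi]$, and the second holds because $\Pi'$ has at most $t(t+1)S$ bits.

The pair $(T_j,\widetilde T)$ is a function of $(\Pi_{j-1},X_{\ge j},U_j)$. By (a) for $j-1$ and the freshness of $U_j$, it is independent of $\varphi:=\phi(\widetilde y_{j-1})$. Thus
$$\begin{aligned}\mathbb E\|T_j\varphi-\widetilde y_j\|_2^2&\le2\,\mathbb E\|(T_j-\widetilde T)\varphi\|_2^2+2\,\mathbb E\big[(\|\varphi\|_2-1)^2\|\widetilde y_j\|_2^2\big]\\&=2m^{-k}\,\mathbb E\|T_j-\widetilde T\|_F^2+O(1/m),\end{aligned}$$
where the first step uses $\widetilde T\varphi=\|\varphi\|_2\widetilde y_j$. The second uses Part 3 of Fact A.2, the independence just noted, and the independence of $\widetilde y_j$ from $Z$. Eq. (2) completes the proof. ∎

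### B.3 The Lower Bound

**Lemma B.4.** There is a constant $C_1\ge 2$ with the following property. If these conditions hold

- $t\ge1$ and $m\ge C_1^t$,
- $S\le m^{k+1}/C_1^t$,
- $\eta\le C_1^{-t}$,

then every protocol, even with public randomness, wins with probability at most $0.6$.

**Proof.** By averaging we may assume that the protocol is deterministic. Set $\Lambda:=kG(3\sqrt k)^{k-1}$ and $\Delta:=(3\Lambda)^{-t}/16$. Let $\mathcal G$ be the event that, for all relevant $j$,
$$\|T_j\|_\otimes\le G,\qquad1\le\|\widetilde y_j\|_2\le2\sqrt k,\qquad\|\widetilde y_j-T_j\phi(\widetilde y_{j-1})\|_2\le\Delta .$$
By Fact A.2, Lemma B.3 and Markov's inequality, $\mathcal G$ fails with probability $O(t^3\Delta^{-2}C_1^{-t})$. We choose $C_1$ so that, for every $t\ge1$, this is at most $0.1$ and $2\sqrt k\,\eta\le\Delta$.

Assume $\mathcal G$. Take any $\eta$-trajectory and put $\rho_j:=\|z_j-\widetilde y_j\|_2$, so that $\|z_j\|_2\le\rho_j+2\sqrt k$. Since $\eta\le1/2$, we get $\rho_0\le2\Delta$.

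If $\rho_{j-1}\le1$, then $z_{j-1}$ and $\widetilde y_{j-1}$ lie in the ball of radius $3\sqrt k$. The triangle inequality and Part 4 of Fact A.2 give
$$\rho_j\le\eta(\rho_j+2\sqrt k)+\Lambda\rho_{j-1}+\Delta ,$$
so $\rho_j\le2\Lambda\rho_{j-1}+4\Delta$. By induction, $\rho_j\le4\Delta(3\Lambda)^j\le1/4$ for all $j\le t$.

A win on $\mathcal G$ therefore gives $\|\widehat y-\widetilde y_t\|_2\le1/2<\|\widetilde y_t\|_2$, and hence $\langle\widehat y,\widetilde y_t\rangle>0$. But $\widetilde y_t$ is symmetric and independent of $\widehat y$, so this has probability at most $1/2$. ∎

## C The Hard Instance

Section C.1 gives the construction, and Section C.2 checks the norm and weight conditions. Section C.3 computes the gradient, and Section C.4 locates the minimizer. Throughout, $u(x)=\exp(Ax)$, $x_0=\mathbf 0_d$, $1\le t\le\ln d$ and $n\ge d^{k+1}$.

### C.1 Construction

**Parameters.** Let $h$ be the power of two in $(\frac1{2\sqrt n},\frac1{\sqrt n}]$. Let $C_2$ be a large integer constant, and set
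$$m:=\Big\lfloor\frac d{k(t+1)}\Big\rfloor,\quad Q:=\Big\lfloor\frac n{d^{k+1}}\Big\rfloor,\quad\lambda:=(C_2n)^2,\quad\tau:=n^{-4.5(k-1)},\quad\delta_j:=n^{4.5}\Big(\frac r{n^5}\Big)^{k^j}.$$
Note that $\delta_0=r/\sqrt n$ and $\delta_j=\tau\delta_{j-1}^k$.

**Monomials.** We split the first $(t+1)km$ coordinates of a vector $\xi\in\mathbb R^d$ into levels $\xi^{(0)},\dots,\xi^{(t)}\in\mathbb R^{km}$. Given the inputs of the game, we define
$$P(\xi):=\delta_0\langle y_0,\xi^{(0)}\rangle+\tau\sum_{j=1}^t\langle\xi^{(j)},T_j\phi(\xi^{(j-1)})\rangle=\sum_I\theta_I\,p_I\prod_{i\in I}\xi_i .$$
There are two kinds of index sets $I$.

- $|I|=1$, $\theta_I=\delta_0$, and $p_I$ is an entry of $y_0$. The *owner* of $I$ is player $0$.
- $|I|=k+1$, $\theta_I=\tau$, and $p_I$ is an entry of some $T_j$. The owner is player $j$.

A *type* is a pair $(I,s)$ with $s\in\{\pm1\}^I$. The number of types is
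$$2km+2^{k+1}tkm^{k+1}\le2d+d^{k+1}/4\le d^{k+1}/2 .$$

**Definition C.1.** For each type $(I,s)$, choose $Q$ real numbers, called *shares*, whose sum is $p_I$. The instance has the following rows.

- **Data rows.** Each share $\sigma$ of each type $(I,s)$ gives a row with vector $h\sum_{i\in I}s_ie_i$, weight $\sqrt\lambda$ and label
$$\frac1n+\frac\lambda n\cdot\frac{\theta_I}{(2h)^{|I|}}\cdot\sigma\prod_{i\in I}s_i .$$
There are at most $n/2$ data rows. Let $N_i$ be the number that involve coordinate $i$.
- **Balancing rows.** Each $i\in\{1,\dots,d\}$ gives two rows $\pm he_i$, with label $1/n$ and weight $\lceil\sqrt{\lambda(h^{-2}-N_i)/2}\,\rceil$.
- **Zero rows.** The remaining rows have vector $\mathbf 0_d$, label $1/n$ and weight $\sqrt\lambda$.

The instance is *regular* if $\|y_0\|_2\le2\sqrt k$, all $\|T_j\|_\otimes\le G$, and all shares are at most $\sqrt n$ in absolute value.

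The multiset of pairs (vector, weight) is unchanged when the sign of any one coordinate is flipped. We call this property *sign symmetry*.

### C.2 Norms, Weights and Convexity

**Lemma C.2.** If the instance is regular, then we have

- **Part 1.** The vector $b':=b-\mathbf 1_n/n$ satisfies $\|b'\|_\infty\le1/n$, and $b$ is a probability vector.
- **Part 2.** $\|A\|\le1$ and $\sigma_{\min}(A)^2\ge1/(2n)$. The matrix $A^\top W^2A$ is diagonal, with entries $\lambda_i\in[\lambda,(1+O(1/n))\lambda]$.
- **Part 3.** $200R_0^4+l/\sigma_{\min}(A)^2\le w_i^2\le n^4$ for all $i$.
- **Part 4.** On the unit ball, all eigenvalues of $\nabla^2L$ are $(1+O(1/n))\lambda$. The loss has a unique global minimizer $x^*$, which lies in this ball.

**Proof of Part 1.** For $|I|=1$, the entries of $b'$ are $O(n\cdot\delta_0\cdot\sqrt n\cdot\sqrt n)=O(n^{-2.5})$. For $|I|=k+1$, they are
$$O(n\cdot\tau\cdot n^{(k+1)/2}\cdot\sqrt n)=O(n^{6.5-4k})=O(n^{-1.5}).$$
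They sum to zero, because $\sum_sp_I\prod_{i\in I}s_i=0$ for each $I$.

**Proof of Part 2.** By sign symmetry, $A^\top A$ and $A^\top W^2A$ are diagonal. The entries of the first are $h^2(N_i+2)\in[1/(2n),1]$. Without the ceilings, every entry of the second would equal $\lambda$. Each balancing weight is at least $n$ before rounding, so the ceilings cost a factor $1+O(1/n)$.

**Proof of Part 3.** For $\|x\|_2\le R$, the entries of $u(x)=v(x)$ are at most $e^R$. Together with $\|b\|_\infty\le3/n$, this gives $R_0\le4e^R\sqrt n$. We fix $C_2$ with $C_2^2\ge200(4e^R)^4+2l$. The claim follows because every weight lies between $\sqrt\lambda$ and $O(n^{1.5})$.

**Proof of Part 4.** The eigenvalue bound follows from Part 2 and Lemma 5.1. Moreover, $L(\mathbf 0_d)=0.5\|\mathbf 1_n-nb\|_2^2=O(n)$ and $L(x)\ge0.5\lambda\|x\|_2^2$. So global minimizers exist and lie in the unit ball, where $L$ is strictly convex. ∎

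### C.3 Gradient Computation

**Lemma C.3.** Let the instance be regular and let $\|x\|_2\le1$. Put $\xi:=\sinh(hx)/h$, entrywise. Then for every coordinate $i$,
$$\frac1\lambda\,\partial_iL(x)=(1+O(1/n))\,\xi_i-(1+O(1/n))\,\partial_iP(\xi).$$

**Proof.** For each $I$,
$$\sum_{s\in\{\pm1\}^I}\Big(\prod_{i\in I}s_i\Big)\exp\Big(h\sum_{i\in I}s_ix_i\Big)=\prod_{i\in I}2\sinh(hx_i)=(2h)^{|I|}\prod_{i\in I}\xi_i .$$
The shares of each type sum to $p_I$, so $\psi(x):=\langle b',u(x)\rangle=\frac\lambda nP(\xi)$. Substituting $\beta=\alpha/n+\psi$ into Eq. (1) and differentiating, we obtain
$$\partial_iL=\lambda_ix_i+0.5\,\partial_i\gamma+\big((\|b\|_2^2-2/n)\alpha-\psi\big)\partial_i\alpha-\lambda\,\frac\alpha n\cosh(hx_i)\,\partial_iP(\xi). \tag{3}$$

By sign symmetry, $\partial_i\alpha$ and $\partial_i\gamma$ vanish when $x_i=0$. The second derivatives of $\alpha$ and $\gamma$ are $O(1)$ by Lemma 5.1. Hence
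$$\partial_i\alpha=O(|x_i|),\qquad\partial_i\gamma=O(|x_i|),\qquad\alpha=n+O(1).$$
Part 1 of Lemma C.2 gives $\|b\|_2^2=O(1/n)$ and $\psi=O(1)$. So the first three terms of Eq. (3) sum to $(1+O(1/n))\lambda x_i$. Finally, $h^2\le1/n$ gives $\cosh(hx_i)=1+O(1/n)$ and $x_i=(1+O(1/n))\xi_i$. ∎

### C.4 The Minimizer Follows the Chain

**Lemma C.4.** Let the instance be regular. Put $\xi:=\sinh(hx^*)/h$, $z_j:=\xi^{(j)}/\delta_j$ and $\epsilon_t:=(r/n^5)^{k^t}$. Then we have

- **Part 1.** $\|x^*\|_2\le r/2$, and the instance is strongly admissible.
- **Part 2.** $z_0,\dots,z_t$ is an $O(1/n)$-trajectory.
- **Part 3.** If $\|\widehat x-x^*\|_2\le2\epsilon_t$, then $\widehat y:=\sinh(h\widehat x^{(t)})/(h\delta_t)$ satisfies $\|\widehat y-z_t\|_2\le1/4$.

**Proof of Part 1.** Eq. (3) gives $\|\nabla L(\mathbf 0_d)\|_2=\lambda\delta_0\|y_0\|_2$. Since $L$ is $(\lambda/2)$-strongly convex on the unit ball, $\|x^*\|_2\le4\sqrt k\,\delta_0\le r/2$. The remaining conditions follow from Lemma C.2.

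**Proof of Part 2.** Since $\nabla L(x^*)=\mathbf 0_d$, Lemma C.3 gives $\partial_iP(\xi)=(1+O(1/n))\xi_i$ for every $i$. Writing $\nabla_j$ for the gradient in level $j$, we get
$$\|\xi^{(j)}-\nabla_jP(\xi)\|_2\le O(1/n)\|\xi^{(j)}\|_2 . \tag{4}$$

The vector $\nabla_jP(\xi)$ is a sum of at most two terms. The first is $\delta_0y_0$ if $j=0$, and otherwise it is
$$\tau T_j\phi(\xi^{(j-1)})=\delta_jT_j\phi(z_{j-1}).$$
The second, present for $j<t$, is the gradient of $\tau\langle\xi^{(j+1)},T_{j+1}\phi(\xi^{(j)})\rangle$ in $\xi^{(j)}$. By Part 4 of Fact A.2, its norm is at most
$$\tau kG\|\xi^{(j+1)}\|_2\|\xi^{(j)}\|_2^{k-1}\le\|\xi^{(j)}\|_2/n,$$
where we used $k\ge2$ and $\|\xi\|_2\le1$. We absorb this term into the right side of Eq. (4) and divide by $\delta_j$.

**Proof of Part 3.** The map $x\mapsto\sinh(hx)/h$ is $2$-Lipschitz on the unit ball. So the error is at most $4\epsilon_t/\delta_t=4n^{-4.5}$. ∎

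## D Main Result

Section D.1 bounds the error after $t$ passes, and Section D.2 converts this into a number of passes.

### D.1 Order of Convergence

We consider two kinds of random order. Let $\Gamma:=t+1$ if one uniformly random permutation is used for all passes. Let $\Gamma:=(t+1)^t$ if a fresh one is drawn for each pass.

**Theorem D.1.** There is a constant $C$ such that the following holds for all $t\ge1$ and $0<r\le0.1\,l/M$.

**Part 1.** For each of $\exp$, $\cosh$ and $\sinh$, a deterministic $t$-pass algorithm reaches error $(n^{1.5}r)^{k^t}$ on every admissible instance. It uses $O(d^k(k^t\ln(1/r)+\ln(1+\|w\|_\infty)))$ bits.

**Part 2.** Let $u(x)=\exp(Ax)$, and suppose that

- $d\ge C^t$,
- $n\ge\Gamma d^{k+1}\ln^2d$,
- $S\le d^{k+1}/C^t$.

Then for every randomized $t$-pass algorithm with $S$ bits, there is a strongly admissible instance with $\|w\|_\infty\le n^2$ on which the output $\widehat x$ satisfies
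$$\Pr\big[\|\widehat x-x^*\|_2\le(n^{-5}r)^{k^t}\big]<2/3 .$$
The probability is over the seed and the random order.

**Proof of Part 1.** This is Lemma 6.1.

**Proof of Part 2.** We take $C\ge C_1(4k)^{k+1}$ and $\eta:=1/d$. Since $m\ge d/(4k)^t$, the conditions of Lemma B.4 hold. Below, $o(1)$ denotes a quantity that tends to $0$ as $d\to\infty$, uniformly in the other parameters. It can be made small by enlarging $C$.

Suppose that an algorithm has error at most $2\epsilon_t$ with probability at least $2/3$ on every regular instance. By Lemmas C.2 and C.4, it suffices to derive a contradiction. We draw the inputs $X_0,\dots,X_t$ of the game, run the algorithm on an instance built from them, and decode $\widehat y$ as in Lemma C.4.

*The order.* Give each row an independent uniform *reader* in $\{0,\dots,t\}$. List the rows of reader $t$ in random order, then those of reader $t-1$, and so on. This produces a uniformly random permutation. We do this once, or afresh for each pass, as the model requires.

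Call a data row *private* if its reader is the owner of its type in every pass. Rows are private independently, each with probability $1/\Gamma$. So the probability that some type has no private row is at most
$$d^{k+1}e^{-Q/\Gamma}\le d^{k+1}e^{1-\ln^2d}=o(1).$$

*The noise.* Let $V:=d^{k/2}\ln d$. For each type, draw an independent centered Gaussian vector $\chi\in\mathbb R^Q$ with covariance $V^2(I_Q-\mathbf 1_Q\mathbf 1_Q^\top/Q)$. Its entries sum to zero.

*Experiment 1.* Give each type $(I,s)$ the shares $\chi+(p_I/Q)\mathbf 1_Q$. The instance is then independent of the order.

With probability $1-O(1/n)$, all noise entries are at most $2V\sqrt{\ln n}$ in absolute value. This is $o(\sqrt n)$ because $d^{k+1}\le n$. With probability $1-o(1)$, the norm bounds of Fact A.2 hold for all inputs, and then every $p_I$ is $O(1)$. So the instance is regular with probability $1-o(1)$. By our assumption and Lemma C.4, $\widehat y$ wins with probability at least $2/3-o(1)$.

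*Experiment 2.* Abort if some type has no private row. Otherwise give each type the shares $\chi+p_Ie_q$, where $q$ indexes its first private row.

Fix the inputs, the readers, the order and the seed, and suppose that there is no abort. In both experiments, the vector of all shares is Gaussian on the same affine subspace, with variance $V^2$ in every direction of that subspace. The squared distance between the two means is at most
$$D^2:=\sum_{(I,s)}p_I^2,\qquad\text{where}\qquad\mathbb E D^2=2k+2^{k+1}tkm^k=O(d^k).$$
By Pinsker's inequality, the total variation distance is at most $D/(2V)$, whose expectation is $O(1/\ln d)$. So $\widehat y$ also wins in Experiment 2 with probability at least $2/3-o(1)$.

*Simulation.* Make the readers, the order, the noise and the seed public. In Experiment 2, every row that depends on $X_j$ is read only by player $j$, and it depends on no other input. Hence each player can construct all the rows that he or she reads. Each player runs the algorithm on those rows and writes the $S$-bit state on the board. One pass becomes one round, in the order $t,\dots,0$.

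This protocol wins with probability at least $2/3-o(1)>0.6$, contradicting Lemma B.4. ∎

**Finite precision.** The lower bound does not rely on real-valued inputs. The entries of $A$ lie in $\{0,\pm h\}$, and the weights are integers. Round each label to $O(\ln(1/\epsilon_t))$ bits, with error at most $\epsilon_t$, before giving it to the algorithm.

Parts 2–4 of Lemma C.2 still hold, since their proofs use only $\|b\|_\infty\le3/n$ about the labels. On the unit ball, the gradient $\nabla L_u=A^\top(u\circ c-\langle b,c\rangle u)$ changes by $O(n^{1.5}\epsilon_t)$. By $(\lambda/2)$-strong convexity, the minimizer moves by at most $\epsilon_t\le r/2$. Thus the rounded instance is strongly admissible, and a correct answer for it is within $2\epsilon_t$ of the original minimizer. The proof above already allows this error.

### D.2 The Optimal Number of Passes

**Corollary D.2.** There is a constant $C'$ with the following property. Suppose that

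- $n\ge d^{k+1}\ln^3d$ and $0<\epsilon\le r\le0.1\,l/M$,
- $C'd^k\ln(1/\epsilon)\le S\le d^{k+1}/\ln^{C'}(1/\epsilon)$.

Let $t^*\ge1$ be the least number of passes in which an $S$-bit algorithm reaches error $\epsilon$, with probability at least $2/3$, on all strongly admissible instances with $u(x)=\exp(Ax)$ and $\|w\|_\infty\le n^2$. The row order may be worst-case, or one uniformly random permutation. Then, with $\rho:=\ln(1/\epsilon)/\ln(1/r)$, we have
$$|t^*-\log_k\rho|<2 .$$

**Proof of the upper bound.** Take $t:=\lceil\log_k(2\rho)\rceil<\log_k\rho+2$. Since $r\le n^{-3}$, we have $n^{1.5}r\le r^{1/2}$. Part 1 of Theorem D.1 therefore gives error at most $r^{k^t/2}\le\epsilon$. Because $k^t\le2k\rho$, the memory is $O(d^k\ln(1/\epsilon))$.

**Proof of the lower bound.** An algorithm for worst-case order also works in random order, so we consider the latter. Take $t:=\lfloor\log_k(\rho/3)\rfloor$. It suffices to show $t^*\ge t+1$, because $t+1>\log_k\rho-2$. This is immediate if $t\le0$, so let $t\ge1$.

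For $C'\ge\log_kC$, we have
$$C^t\le\rho^{\log_kC}\le\ln^{C'}(1/\epsilon)\le d,$$
where the last step holds because the range for $S$ is nonempty. In particular $t+1\le\ln d$, so all conditions in Part 2 of Theorem D.1 are met. Finally, $r\le n^{-3}$ gives
$$(n^{-5}r)^{k^t}\ge r^{3k^t}\ge r^\rho=\epsilon .$$
Hence $t$ passes do not suffice. ∎
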